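\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Observation}
\newtheorem{corollary}{Corollary}

\newcommand{\Agents}{\mathcal{A}}
\newcommand{\Objects}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ps}{\mathbb{P}^{\mathrm{seq}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\rest}{\mathrm{rest}}

\title{Counting Sequenceable Allocations\\ in Fair Division of Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible goods is sequenceable if the agents can reach it
by picking their favorite remaining objects in some order. Bouveret and
Lema\^itre made this property the middle step of a scale of efficiency. We ask
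how many allocations are sequenceable, and what they look like, when a fixed
number $N$ of agents have strict preferences on $M$ objects. The smallest
possible number is $M+1$ for two agents, but $\exp(M^{1/3+o(1)})$ for every
$N\ge3$. With independent uniform weights, the expected number is asymptotic to
$C_NM^{h^2/12-(N-1)/3}e^{2h\sqrt M}$, where $C_N>0$ and $h$ is the largest zero
of the $N$th (probabilists') Hermite polynomial. We then draw such an instance
together with a uniform allocation, and condition the pair on sequenceability.
This raises the probability of envy-freeness from at most $N^{-N}$ to $1-o(1)$.
With high probability the allocation also coincides with the utilitarian
optimum on all but $o(M)$ objects, and yet is not Pareto-optimal.
\end{abstract}

\section{Introduction}

This paper is about the set of outcomes of a simple protocol for dividing
indivisible goods. A list of agents is fixed in advance, and each agent, when
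her name comes up, takes the object she likes best among those still
available. These \emph{sequences of sincere choices}, or picking sequences,
go back to Kohler and Chandrasekaran \cite{KC}. An allocation produced by
some sequence is called \emph{sequenceable}.

Sequenceability is a notion of efficiency. Brams and King \cite{BK} showed
that it coincides with an ordinal form of Pareto-optimality. It also coincides
with Pareto-optimality under lexicographic preferences \cite{HSVX}, and with
the absence of strictly improving cycles of single-object trades \cite{BBLMR}.
For additive preferences, Bouveret and Lema\^itre \cite{BL} proved that it is
strictly weaker than Pareto-optimality, and obtained a scale of efficiency
with three steps.

Two points of their paper motivate ours. First, with $N$ agents and $M$
objects there are exactly as many sequences as allocations, namely $N^M$, and
every allocation is sequenceable precisely when the agents rank the objects in
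the same order. Disagreement thus makes different sequences produce the same
outcome. \emph{How far can this collapse go, and how far does it usually go?}
Second, they enumerated all the allocations of random instances with three
agents and ten objects. Few were sequenceable, and the proportion was higher
among the envy-free ones. This is not obviously to be expected, since a
sequence may give all the objects to one agent. \emph{Does sequenceability
really favor fairness?}

As far as we know, these questions have not been treated analytically. Aziz
\emph{et al.} \cite{AWX} ask whether a given allocation can be reached by a
given class of sequences. Bouveret and Lang \cite{BLang} and Kalinowski
\emph{et al.} \cite{KNW} evaluate a given sequence under random preferences.
Averaging such results over sequences counts each outcome once for every
sequence that generates it, and so does not describe the set of distinct
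outcomes. In random markets where each agent gets one object or partner,
Pittel \cite{Pit} has counted exchange-stable matchings, and Che and Tercieux
\cite{CT} have shown that efficient mechanisms are asymptotically payoff
equivalent. The closest results come from the combinatorics of permutations.
We will see that for \emph{two} agents, sequenceable allocations correspond to
common subsequences of the two rankings. Their number for random rankings was
studied by Lifschitz and Pittel \cite{LP}, and the two-agent case of our
estimates on this number follows from their work.

Our contributions, all for preferences that are strict on objects, are as
follows. For fixed $N\ge3$, the least possible number of sequenceable
allocations is $\exp(M^{1/3+o(1)})$, and it is $\exp(\Theta(M^{1/3}))$ for
three or four agents. For independent uniform weights, we find the asymptotics
of the expected number for every fixed $N$, up to a constant factor $C_N$ that
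we do not evaluate. We also show that the number is $\exp(\Theta(\sqrt{NM}))$
with high probability, uniformly for $2\le N\le M$. Finally, in the same
model with $N$ fixed, we prove that almost all sequenceable allocations are
envy-free and close to the utilitarian optimum. Here ``almost all'' refers to
allocations pooled over instances, as in the histograms of \cite{BL}; we do not
prove the corresponding statement for one typical instance.

Section~\ref{sec:model} sets the notation. Section~\ref{sec:count} treats
arbitrary instances and Section~\ref{sec:random} random ones. We relate the
count to Pareto-optimality in Section~\ref{sec:pareto}, and to envy-freeness
and social welfare in Section~\ref{sec:fair}. An eigenvalue computation is
left to the appendix.

\section{Model and Definitions}
\label{sec:model}

An instance $I$ consists of agents $\Agents=\{1,\dots,N\}$ with $N\ge2$,
objects $\Objects=\{1,\dots,M\}$, and weights $W(i,o)\ge0$. The utility of
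agent $i$ for a set $R$ is $u_i(R)=\sum_{o\in R}W(i,o)$. We always assume that
preferences are \emph{strict on objects}: no agent gives the same weight to two
objects. Each agent $i$ then has a ranking of the objects, and a unique top
object $\best(R,i)$ in each nonempty $R\subseteq\Objects$. We write $R-o$ for
$R\setminus\{o\}$.

An \emph{allocation} of $R$ is a partition $\pi=\langle\pi_1,\dots,\pi_N\rangle$
of $R$ into possibly empty shares. By default $R=\Objects$. It is
\emph{envy-free} if $u_i(\pi_i)\ge u_i(\pi_j)$ for all $i,j$, and
\emph{Pareto-optimal} if no allocation is as good for all agents and better
for one. Its \emph{welfare} is $\sum_iu_i(\pi_i)$.

\begin{definition}
A sequence of at most $|R|$ agents is run on $R$ by letting each agent in
turn remove her top remaining object. The resulting assignment $\rho$ of
objects to agents is an \emph{opening} of $R$, and $\rest(\rho)$ is the set of
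objects left over. (The order of the picks is not part of $\rho$.) An opening
with nothing left over is a \emph{sequenceable} allocation of $R$. We denote
their number by $Z(R)$, with $Z(\emptyset)=1$, and put $Z(I)=Z(\Objects)$.
\end{definition}

An allocation of a nonempty set is \emph{frustrating} if nobody receives her
top object of that set. By \cite[Proposition~1]{BL}, an allocation is
sequenceable if and only if none of its restrictions is frustrating.

\begin{remark}\label{obs:delete}
For every $o\in R$, we have $Z(R-o)\le Z(R)\le N\,Z(R-o)$.
\end{remark}

The second inequality holds because sequenceability passes to restrictions.
For the first, follow a sequence on $R-o$, and insert an extra turn the first
time an agent prefers $o$ to the object she is about to pick (or at the end,
if this never happens). This extends the allocation to $R$.

In the \emph{uniform model} the weights are independent and uniform on
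$[0,1]$, and we write $a_M=\E Z(I)$. Logarithms are natural. Unless stated
otherwise, $N$ is fixed, $M\to\infty$, and implicit constants may depend on
$N$.

\section{Counting sequenceable allocations}
\label{sec:count}

\subsection{Decomposition}

To avoid counting an outcome several times, we will not branch on who picks
first. We branch on whether a given agent eventually receives her top object.
An opening of $R$ \emph{denies} a set $S$ of agents if no $j\in S$ receives
$\best(R,j)$ in it. A nonempty opening never denies $\Agents$.

\begin{lemma}\label{lem:split}
Let $i\notin S$, $o=\best(R,i)$ and $S'=\{j\in S:\best(R,j)\ne o\}$. Deleting
$o$ is a bijection from the openings of $R$ that deny $S$ and give $o$ to $i$
onto the openings of $R-o$ that deny $S'$. It preserves the objects left over.
\end{lemma}

\begin{proof}
If the turn at which $o$ is picked is deleted from a sequence, the other picks
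remain sincere in $R-o$. Conversely, a sequence for $R-o$ can be preceded by a
turn of $i$. When $i$ receives $o$, the agents of $S\setminus S'$ are
automatically denied, and those of $S'$ have the same top object in $R$ and in
$R-o$.
\end{proof}

Let $Z_S(R)$ count the sequenceable allocations of $R$ that deny $S$. For
$R\neq\emptyset$ we obtain
\begin{equation}\label{eq:split}
Z_S(R)=Z_{S\cup\{i\}}(R)+Z_{S'}(R-o),\qquad Z_\Agents(R)=0.
\end{equation}

\begin{prop}
For fixed $N$, one can compute $Z(I)$ in polynomial time, and draw a uniform
sequenceable allocation in expected polynomial time.
\end{prop}

\begin{proof}
Every set $R$ met when unfolding \eqref{eq:split} from $Z_\emptyset(\Objects)$
is obtained by sincere picks. If it is nonempty, it consists exactly of the
objects that no agent $i$ prefers to $\best(R,i)$. It is therefore determined by
its $N$ top objects,\footnote{Dynamic programming over the reachable sets is
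also used to compute manipulations of picking sequences \cite{FG,XL}.} and
there are $O(2^NM^N)$ values to compute. To sample, choose each branch of
\eqref{eq:split} with probability proportional to its value.
\end{proof}

\subsection{Pairs of agents}

Two agents \emph{agree} on a set of objects if they rank its elements in the
same order. Let $Z_{ij}$ be the number of sets, including the empty one, on
which $i$ and $j$ agree.

\begin{example}
In the following instance from \cite{BL}, rows are agents and columns are
objects:
\[\begin{pmatrix}9&8&2&1\\2&5&1&4\end{pmatrix}.\]
The agents agree on eight sets: the empty set, the singletons, and the pairs
$13$, $23$, $24$. There are also eight sequenceable allocations, in which
agent~1 receives $\emptyset$, $1$, $3$, $12$, $13$, $123$, $134$ or $1234$.
\end{example}

To explain this equality and extend it, we use a description of
sequenceability that does not mention turns. A \emph{score system} consists of
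functions $f_i:\Objects\to\mathbb R$, one per agent, such that
$W(i,o)>W(i,o')$ implies $f_i(o)\ge f_i(o')$, and $f_i(o)\ne f_j(o)$ for
$i\ne j$. It \emph{induces} the allocation that gives each object to the agent
with the highest score on it.

\begin{lemma}\label{lem:score}
An allocation is sequenceable if and only if a score system induces it.
\end{lemma}

\begin{proof}
Given a score system and a nonempty set $R$, maximize $f_i(o)$ over
$\Agents\times R$. We may take $o=\best(R,i)$, and then $i$ receives $o$. So no
restriction is frustrating.

Conversely, let agent $\sigma_t$ pick $o_t$ at turn $t$. Put
\[f_i(o)=-\min\{t:\sigma_t=i,\ W(i,o_t)\le W(i,o)\},\]
or $f_i(o)=-M-i$ if there is no such $t$. This is a score system. Whoever picks
before turn $t$ prefers her pick to $o_t$. Hence
$f_j(o_t)<-t\le f_{\sigma_t}(o_t)$ for all $j\ne\sigma_t$.
\end{proof}

\begin{prop}\label{prop:pairs}
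Every instance satisfies $\max_{i<j}Z_{ij}\le Z(I)\le\prod_{i<j}Z_{ij}$.
\end{prop}

\begin{proof}
Suppose first that $i$ and $j$ are the only agents. Write $o\sqsubseteq o'$ if
$W(i,o)\le W(i,o')$ and $W(j,o)\ge W(j,o')$. If $o\sqsubseteq o'$ with
$o\in\pi_i$ and $o'\in\pi_j$, the restriction to $\{o,o'\}$ is frustrating.
Conversely, a frustrating restriction to $R$ provides such a pair, namely
$o=\best(R,j)$ and $o'=\best(R,i)$. Thus $\pi$ is sequenceable if and only if
$\pi_i$ is upward closed for the partial order $\sqsubseteq$. Upward closed
sets correspond to antichains, which are the sets on which $i$ and $j$ agree.
So the two-agent instance has $Z_{ij}$ sequenceable allocations.

In general, the lower bound follows by using sequences that involve only $i$
and $j$. For the upper bound, fix a score system for each sequenceable $\pi$.
For each pair, $(f_i,f_j)$ induces a sequenceable allocation of all the objects
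between $i$ and $j$. These allocations determine $\pi$, because the owner of an
object is the only agent who wins it against every other agent.
\end{proof}

\subsection{Instances with the fewest sequenceable allocations}

Let $z_N(M)$ be the minimum of $Z(I)$ over instances with $N$ agents and $M$
objects. By Proposition~\ref{prop:pairs} we have $z_2(M)=M+1$, attained by
opposite rankings. Three agents cannot be pairwise opposite. We will use two
quantitative forms of this fact.
\begin{itemize}
\item[(a)] Among any three rankings of $M$ objects, two agree on a set of at
least $M^{1/3}$ objects (Beame and Huynh-Ngoc \cite{BH}; see
\cite[Proposition~6]{BBH}).
\item[(b)] If $3\le N\le\sqrt M$, there are $N$ rankings of $M$ objects no two
of which agree on more than $32(NM)^{1/3}$ objects (Beame, Blais and Huynh-Ngoc
\cite[Theorem~2]{BBH}).
\end{itemize}
Below, $\log^*$ denotes the iterated logarithm.

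\begin{prop}\label{prop:min}
For every fixed $N\ge3$,
\[M^{1/3}\log2\ \le\ \log z_N(M)\ \le\ M^{1/3}\,2^{O(\log^*M)}.\]
For $N\in\{3,4\}$, we have $\log z_N(M)=\Theta(M^{1/3})$.
\end{prop}

\begin{proof}
Agents who agree on a set agree on all its subsets, so (a) and
Proposition~\ref{prop:pairs} give the lower bound.

Over all profiles of $N$ rankings of $M$ objects, let $g(M)$ be the minimum of
$\max_{i<j}\log Z_{ij}$, and let $L(M)$ be the minimum of the largest size of a
set on which two agents agree. The function $g$ is nondecreasing, and
$\log z_N(M)\le\binom N2g(M)$. We claim that
\begin{equation}\label{eq:product}
g(ab)\le L(a)\,\bigl(g(b)+\log a\bigr).
\end{equation}
Take a profile on a set $X$ of size $a$ attaining $L(a)$, and one on a set $Y$
of size $b$ attaining $g(b)$. Let each agent rank $X\times Y$
lexicographically, using her own two rankings. If two agents agree on a subset
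of $X\times Y$, they agree on its projection to $X$ and on each of its fibers.
The number of such subsets is thus at most
$\sum_{k\le L(a)}a^k(e^{g(b)}-1)^k\le(ae^{g(b)})^{L(a)}$, as claimed.

For $N\le4$, rank $\{0,1\}^3$ lexicographically as in \cite{BBH}, with the
directions of the three coordinates given by $(+,+,+)$, $(+,-,-)$, $(-,+,-)$
and $(-,-,+)$. Two agents have the same direction in exactly one coordinate,
and any two objects on which they agree differ in that coordinate. Hence
$L(8)\le2$. Now \eqref{eq:product} gives $g(8^{d+1})\le2g(8^d)+2\log8$, so
$g(8^d)=O(2^d)$ and $g(M)=O(M^{1/3})$.

For general $N$ and large $M$, take $b=\lceil\log^3M\rceil$ and
$a=\lceil M/b\rceil$. Then $a\ge N^2$, $M\le ab\le2M$ and $\log a\le b^{1/3}$.
By (b) and \eqref{eq:product},
\[\frac{g(M)}{M^{1/3}}\le32(2N)^{1/3}\Bigl(\frac{g(b)}{b^{1/3}}+1\Bigr).\]
After $O(\log^*M)$ iterations the argument of $g$ is bounded by a constant.
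\end{proof}

\section{Random instances}
\label{sec:random}

In this section we work in the uniform model.

\subsection{A recurrence}

In order to keep track of the size of a share, we give each allocation the
weight $e^{\theta|\pi_N|}$, where $\theta$ is a real parameter. Let $b_k(m)$ be
the expected total weight of the sequenceable allocations of $m$ objects that
deny $\{1,\dots,k\}$. For $k<N$, any other $k$ agents among $1,\dots,N-1$ give
the same value. We put $b_k(0)=1$ and $a_M(\theta)=b_0(M)$, so that
$a_M=a_M(0)$.

\begin{prop}\label{prop:rec}
For $m\ge1$ we have $b_N(m)=0$ and, for $0\le k<N$,
\begin{equation}\label{eq:rec}
b_k(m)=b_{k+1}(m)+c_k\sum_{l=0}^k\binom kl\Bigl(1-\frac1m\Bigr)^l
\Bigl(\frac1m\Bigr)^{k-l}b_l(m-1),
\end{equation}
where $c_{N-1}=e^\theta$, $c_k=1$ for $k<N-1$, and $0^0=1$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:split} with $|R|=m$, $S=\{1,\dots,k\}$ and $i=k+1$. For a
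fixed object $o$, the $N$ events $\{\best(R,j)=o\}$ are independent, have
probability $1/m$, and are jointly independent of the rankings of $R-o$. So,
given $\best(R,i)=o$, these rankings are uniform, and each agent of $S$ belongs
to $S'$ independently with probability $1-1/m$. The object $o$ contributes the
factor $c_k$.
\end{proof}

\begin{example}
For three agents, \eqref{eq:rec} gives $a_1=3$, $a_2=7.5$, $a_3\approx16.72$
and $a_{10}\approx1044.09$. At the size used in the experiments of \cite{BL},
about $1.77\%$ of the $59049$ allocations are therefore sequenceable on average.
\end{example}

\subsection{A fixed number of agents}

The Hermite polynomials are defined by $H_0=1$, $H_1(y)=y$ and
$H_{k+1}(y)=yH_k(y)-kH_{k-1}(y)$. Let $h$ be the largest zero of $H_N$, and let
\[\beta=\frac{h^2}{12}-\frac{N-1}3.\]

\begin{prop}\label{prop:mean}
For every fixed $N\ge2$ there is a constant $C_N>0$ such that, in the uniform
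model,
\[\E Z(I)\sim C_N\,M^{\beta}\,e^{2h\sqrt M}.\]
Moreover, if $\theta=sM^{-3/4}$ for a fixed real $s$, then
$a_M(\theta)\sim a_M\exp\bigl(\frac{\theta M}N+\frac{hs^2}{3N^2}\bigr)$.
\end{prop}

For two agents, $h=1$ and we recover the order $M^{-1/4}e^{2\sqrt M}$ of
\cite{LP}. For three agents the order is $M^{-5/12}e^{2\sqrt{3M}}$.

Before the proof, let us see where the Hermite polynomials come from. Index the
coordinates of $\mathbb R^N$ by $0,\dots,N-1$, and use the inner product
$\langle v,w\rangle=\sum_kv_kw_k/k!$. Define
\[(Uv)_k=v_{k+1},\qquad(Dv)_k=kv_{k-1},\qquad(\Lambda v)_k=kv_k,\]
with $v_{-1}=v_N=0$, and let $P$ be the projection on the last coordinate. The
operators $U$ and $D$ are adjoint, so $J=U+D$ is self-adjoint. With
$v_k(m)=m^{k/2}b_k(m)$ and $\varepsilon=m^{-1/2}$, the recurrence
\eqref{eq:rec} reads, for $m\ge2$,
\begin{equation}\label{eq:matrix}
v(m)=(\Id-\varepsilon U)^{-1}\,\mathrm{diag}(c_k)\,e^{\varepsilon D}\,
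(1-\varepsilon^2)^{\Lambda/2}\,v(m-1).
\end{equation}
Here $\mathrm{diag}(c_k)=e^{\theta P}$, so the matrix in \eqref{eq:matrix} is
\begin{equation}\label{eq:expand}
A(\varepsilon,\theta)=\Id+\varepsilon J+\theta P+\varepsilon^2B
+O(\varepsilon^3+\varepsilon|\theta|+\theta^2),
\end{equation}
where $B=U^2+UD+\tfrac12D^2-\tfrac12\Lambda$. The leading operator $J$ is the
matrix of the Hermite recurrence. The facts we need about it are proved in the
appendix.

\begin{lemma}\label{lem:spectral}
The largest eigenvalue of $J$ is $h$. It is simple, and has a unit eigenvector
$r$ with positive coordinates, which satisfies
$\langle r,Br\rangle=\beta+h^2/2$. The largest eigenvalue $\lambda(x)$ of
$J+xP$ satisfies
\[\lambda(x)=h+\frac xN+\frac{hx^2}{2N^2}+O(|x|^3)\qquad(x\to0).\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Implicit constants may depend on $s$. The matrix
$G(\varepsilon,x)=(A(\varepsilon,\varepsilon x)-\Id)/\varepsilon$ is analytic
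near $(0,0)$, with $G(0,x)=J+xP$ and
$G(\varepsilon,0)=J+\varepsilon B+O(\varepsilon^2)$. Since $h$ is simple, the
adjoint of $G$ has an analytic eigenvalue $\mu(\varepsilon,x)$ and eigenvector
$\xi(\varepsilon,x)$ with $\mu(0,0)=h$ and $\xi(0,0)=r$. First-order
perturbation and Lemma~\ref{lem:spectral} give
\[\mu(\varepsilon,x)=h+\Bigl(\beta+\frac{h^2}2\Bigr)\varepsilon+\frac xN
+\frac{hx^2}{2N^2}+O(\varepsilon^2+\varepsilon|x|+|x|^3).\]

Let $\mu_m$ and $\xi_m$ be the values at
$(\varepsilon,x)=(m^{-1/2},\theta\sqrt m)$. For $m\le M$ we have
$|x|\le|s|M^{-1/4}$. Hence there is a constant $m_0$ such that, for large $M$
and $m_0\le m\le M$, the coordinates of $\xi_m$ lie between two positive
constants. The vector $v(m)$ is nonnegative and nonzero, so
$y_m=\langle\xi_m,v(m)\rangle$ is positive and of the same order as
$\|v(m)\|$. For $m>m_0$ we have
\[y_m=(1+m^{-1/2}\mu_m)\langle\xi_m,v(m-1)\rangle,\qquad
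\|\xi_m-\xi_{m-1}\|=O(m^{-3/2}+|\theta|m^{-1/2}).\]
Therefore
\begin{equation}\label{eq:step}
\log\frac{y_m}{y_{m-1}}=\frac h{\sqrt m}+\frac\beta m+\frac\theta N
+\frac{h\theta^2\sqrt m}{2N^2}
+O\bigl(m^{-3/2}+|\theta|m^{-1/2}+|\theta|^3m\bigr).
\end{equation}
Put
\[\eta_m(\theta)=\log y_m-2h\sqrt m-\beta\log m-\frac{\theta m}N
-\frac{h\theta^2m^{3/2}}{3N^2}.\]
Summing \eqref{eq:step} gives
$\eta_M(\theta)=\eta_m(\theta)+O(m^{-1/2}+M^{-1/4})$ for $m_0\le m\le M$. For
$s=0$, this shows that $\eta_M(0)$ has a finite limit $\eta$. For fixed $m$,
the function $\eta_m$ is continuous at $0$. Letting first $M$ and then $m$ tend
to infinity, we get $\eta_M(sM^{-3/4})\to\eta$ for every $s$.

It remains to compare $a_M(\theta)=v_0(M)$ with $y_M$. Let $\Pi$ be the
orthogonal projection on $r^\perp$, and let $w_m=\|\Pi v(m)\|/y_m$, which is
bounded. For $M/2<m\le M$, the matrix \eqref{eq:expand} is
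$\Id+m^{-1/2}J+O(M^{-3/4})$, and $y_m/y_{m-1}=1+hm^{-1/2}+O(M^{-3/4})$. As
$\Pi$ commutes with $J$, and the eigenvalues of $J$ on $r^\perp$ are smaller
than $h$, there is a constant $c>0$ with
\[w_m\le(1-cM^{-1/2})\,w_{m-1}+O(M^{-3/4}).\]
Hence $w_M\to0$. Since $\xi_M\to r$, it follows that $v(M)/y_M\to r$. Both
statements follow, with $C_N=r_0e^\eta$.
\end{proof}

\subsection{Any number of agents}

An expectation can be inflated by rare instances. The next result shows that
$\log Z(I)$ has the same order in a typical instance, and it allows $N$ to grow.

\begin{prop}\label{prop:typical}
In the uniform model with $2\le N\le M$, we have $\E Z(I)\le e^{5\sqrt{NM}}$,
and
\[\tfrac1{50}\sqrt{NM}\le\log Z(I)\le6\sqrt{NM}\]
with probability $1-O((NM)^{-1/2})$. The implicit constant is absolute.
\end{prop}

\begin{proof}
\emph{Upper bound.} Take $\theta=0$. Let $\alpha_m=(1+\sqrt{m/N})^{-1}$ and
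$\gamma_m=\frac{\alpha_{m-1}}{\alpha_m}\bigl(1+\frac1{\sqrt{mN}}\bigr)\ge1$.
Then
\[\Bigl(1-\frac1m\Bigr)\alpha_{m-1}+\frac1m
=\alpha_{m-1}\Bigl(1+\frac{\sqrt{(m-1)/N}}m\Bigr)\le\alpha_m\gamma_m.\]
If $b_l(m-1)\le T\alpha_{m-1}^l$ for all $l<N$, then \eqref{eq:rec} gives
\[b_k(m)\le T\sum_{l=k}^{N-1}(\alpha_m\gamma_m)^l
\le T\,\gamma_m^N\bigl(1+\sqrt{N/m}\bigr)\,\alpha_m^k.\]
Starting from $T=1$ at $m=0$, we obtain
\[a_M\le\alpha_M^{-N}\exp\Bigl(2\sum_{m=1}^M\sqrt{N/m}\Bigr)\le e^{5\sqrt{NM}}.\]
Markov's inequality gives the upper bound on $\log Z(I)$.

\emph{Lower bound.} Let $Q=\lceil2\sqrt{NM}\,\rceil$, and call
$\lceil Qw\rceil$ the \emph{level} of a weight $w$. An object is
\emph{contested} by $\{i,j\}$ at level $t$ if its weights for $i$ and $j$ have
level $t$ and its other weights have lower levels. For a given pair this has
probability $p_t=Q^{-2}((t-1)/Q)^{N-2}$. The object is \emph{isolated} if, in
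addition, no other object is contested at level $t$ by a pair meeting
$\{i,j\}$. Let $X$ be the number of isolated objects.

Choose a priority order on the agents for each level. Give each object to an
agent whose weight has the highest level, using the order of that level to
break ties. This allocation is induced by a score system. The isolated objects
of one level involve disjoint pairs, so their owners can be chosen
independently. By Lemma~\ref{lem:score}, $Z(I)\ge2^X$.

Comparison with an integral shows that $Q^2\sum_tp_t$ lies between
$\frac Q{N-1}-1\ge\frac Q{2(N-1)}$ and $\frac Q{N-1}$. So the expected number
$\nu=M\binom N2\sum_tp_t$ of contested objects lies between $\sqrt{NM}/12$ and
$\sqrt{NM}/4$. A contested object fails to be isolated with probability at most
$M(2N-3)/Q^2\le1/2$. Hence $\E X\ge\sqrt{NM}/24$.

Removing or adding an object changes $X$ by at most $2$, and leaves it unchanged
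unless the object is contested. The Efron--Stein inequality thus gives
$\operatorname{Var}X\le16\nu$. By Chebyshev's inequality, $X\ge\sqrt{NM}/30$
with the required probability. Finally, $(\log2)/30>1/50$.
\end{proof}

\section{Pareto-optimality}
\label{sec:pareto}

Pareto-optimal allocations are sequenceable \cite{BL}, and we can now compare
the sizes of the two classes. We use a theorem of Brunsch and R\"oglin
\cite[Theorem~1]{BR}. Consider a subset of $\{0,1\}^n$ with one arbitrary
objective and a fixed number $d$ of linear objectives. Suppose that each
coefficient of the latter is either set to $0$ or drawn independently from a
density on $[-1,1]$ bounded by $\phi$. Then the expected number of
Pareto-optimal objective vectors is $O((n\phi)^{d^3+d^2+d})$.

\begin{corollary}\label{cor:pareto}
Fix $N$, and let the weights be independent, with densities on $[0,1]$ bounded
by a fixed polynomial in $M$. The expected number of Pareto-optimal allocations
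is $M^{O(1)}$. If $N\ge3$, their expected proportion among the sequenceable
allocations is at most $M^{O(1)}2^{-M^{1/3}}$. In the uniform model, for any
fixed $N\ge2$, this proportion is $e^{-\Theta(\sqrt M)}$ with probability
tending to $1$.
\end{corollary}

\begin{proof}
Encode allocations with $NM$ binary variables, condition on the weights of
agent $N$, and apply the theorem with $d=N-1$. Distinct allocations almost
surely have distinct utility vectors, which gives the first claim. The second
follows from Proposition~\ref{prop:min}. The third follows from
Proposition~\ref{prop:typical}, Markov's inequality and the existence of a
Pareto-optimal allocation.
\end{proof}

The second claim fails for two agents. Densities bounded by $M$ can force
opposite rankings. The ratio $W(1,o)/W(2,o)$ is then monotone along these
rankings, so each of the $M+1$ sequenceable allocations maximizes a positive
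combination of the two utilities.

\section{Envy-Freeness and Social Welfare}
\label{sec:fair}

Draw an instance from the uniform model and, independently, a uniform
allocation $\pi$.

\begin{remark}\label{obs:ef}
The allocation $\pi$ is envy-free with probability at most $N^{-N}$.
\end{remark}

Indeed, given $\pi$, each agent almost surely has a unique favorite share, and
these favorites are independent and identically distributed. If $q_j$ is the
probability that the favorite is $\pi_j$, the probability of envy-freeness is
$\prod_jq_j\le N^{-N}$.

Let $\Ps$ be the law of the pair $(I,\pi)$ conditioned on $\pi$ being
sequenceable. For any property $\mathcal E$,
\begin{equation}\label{eq:pooled}
\Ps(\mathcal E)=\frac{\E\,|\{\pi:\pi\text{ is sequenceable and }(I,\pi)
\text{ satisfies }\mathcal E\}|}{a_M}.
\end{equation}
This is the proportion observed when the sequenceable allocations of many
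random instances are pooled. It weights each instance by $Z(I)$.

Let $\pi^*$ be the utilitarian optimum, which gives each object to the agent
with the largest weight on it. We write $X_M=O_p(t_M)$ if $X_M/t_M$ is bounded
in probability.

\begin{prop}\label{prop:fair}
Fix $N\ge2$. The following statements hold under $\Ps$ as $M\to\infty$.
\begin{itemize}
\item[(A)] The allocations $\pi$ and $\pi^*$ differ on
$O_p(M^{3/4}\sqrt{\log M})$ objects, and their welfares differ by
$O_p(\sqrt M\log M)$.
\item[(B)] For $i\ne j$, we have $u_i(\pi_i)/M\to\frac1{N+1}$ and
$u_i(\pi_j)/M\to\frac1{2(N+1)}$ in probability. In particular, $\pi$ is
envy-free with probability tending to $1$.
\item[(C)] For each $i$, $(|\pi_i|-M/N)/M^{3/4}$ converges in distribution to a
centered normal variable of variance $2h/(3N^2)$.
\item[(D)] The allocation $\pi$ is Pareto-optimal with probability
$\exp(-2h\sqrt M+O(\log M))$.
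\end{itemize}
\end{prop}

Dickerson \emph{et al.} \cite{DGKPS} showed that $\pi^*$ is envy-free with high
probability in the unconditioned model. Our task is to show that $\pi$ is close
to $\pi^*$, and that the conditioning does not distort the instance too much.
The main step is that all the agents go down their lists at nearly the same
speed. Let $x_j(R)=\max_{o\in R}W(j,o)$, and, given a sequence, let $R_n$ be the
set of the last $n$ objects picked.

\begin{lemma}\label{lem:speed}
There is a constant $K\ge1$ such that the following holds with
$\Ps$-probability tending to $1$. For every sequence generating $\pi$, every
agent $j$ and every $n$ with $\log^2M\le n\le M$,
\[\Bigl|\log x_j(R_n)-\frac1N\log\frac nM\Bigr|\le\delta_n,
\qquad\text{where }\delta_n=Kn^{-1/4}\sqrt{\log M}.\]
\end{lemma}

\begin{proof}
Fix $n$, and by symmetry take $j=N$. Let $s=\pm n^{1/4}\sqrt{\log M}$, so that
$|s|\le\sqrt n$. All the estimates below are uniform in $n$. For a set $R$ of
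size $m\ge n$, let
\[F_k(m)=\E\sum_\rho\Bigl(\frac{x_N(\rest(\rho))}{x_N(R)}\Bigr)^s
Z(\rest(\rho)),\]
where $\rho$ ranges over the openings of $R$ that leave $n$ objects and deny
$\{1,\dots,k\}$. Then $F_k(n)=a_n$ for all $k$, and $F_N(m)=0$ for $m>n$.

For $m>n$, apply Lemma~\ref{lem:split} as in Proposition~\ref{prop:rec}. An
opening that gives $o=\best(R,k+1)$ to agent $k+1$ contributes the term of its
image in $R-o$, multiplied by $(x_N(R-o)/x_N(R))^s$. For fixed $o$, the terms in
$R-o$ depend only on the normalized weights $W(i,o')/x_i(R-o)$, $o'\in R-o$.
These are independent of the pairs $(W(i,o),x_i(R-o))$, $i\in\Agents$, which
determine the multiplier and the events $\{\best(R,i)=o\}$. The multiplier is
$1$ unless $\best(R,N)=o$. Given that event, $x_N(R-o)/x_N(R)$ is distributed as
the maximum of $m-1$ uniform variables, so the multiplier has mean
\[e^{\theta_m}=\frac{m-1}{m-1+s}.\]
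It follows that $F$ satisfies \eqref{eq:rec} with $c_{N-1}=e^{\theta_m}$ and
$c_k=1+(e^{\theta_m}-1)/m$ for $k<N-1$.

We have $\theta_m=-s/(m-1)+O(s^2/m^2)=O(m^{-1/2})$. The corresponding matrix in
\eqref{eq:matrix} is therefore $\Id+m^{-1/2}J+\theta_mP+O(1/m)$. By
Lemma~\ref{lem:spectral} and the bound $\lambda(x)\le h+|x|$, we have
$\lambda(x)\le h+x/N+O(x^2)$ for all real $x$. As $J$ and $P$ are self-adjoint,
for large $M$ the norm of this matrix is at most
\[\exp\Bigl(\frac h{\sqrt m}+\frac{\theta_m}N
+O\Bigl(\theta_m^2\sqrt m+\frac1m\Bigr)\Bigr).\]
Summing over $n<m\le M$, we find $\sum\theta_m=s\log(n/M)+O(1)$ and
$\sum\theta_m^2\sqrt m=O(s^2/\sqrt n)=O(\log M)$. The initial vector
$(n^{k/2}a_n)_k$ has norm at most $M^{O(1)}a_n$. Using
Proposition~\ref{prop:mean}, we conclude that for some constant $C>0$,
\begin{equation}\label{eq:moment}
F_0(M)\le M^{O(1)}a_n\,e^{2h(\sqrt M-\sqrt n)}(n/M)^{s/N}
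\le M^{C}a_M\,(n/M)^{s/N}.
\end{equation}

Let $Y=\log\frac{x_N(R_n)}{x_N(\Objects)}-\frac1N\log\frac nM$. Suppose that
some sequence generating $\pi$ has $sY>(C+2)\log M$. This sequence splits $\pi$
into an opening that leaves $R_n$ and a sequenceable allocation of $R_n$. The
two parts determine $\pi$, and they contribute more than $M^{C+2}(n/M)^{s/N}$
to the sum defining $F_0(M)$. By \eqref{eq:pooled} and \eqref{eq:moment}, such
a sequence exists with $\Ps$-probability at most $M^{-2}$. We take a union
bound over $n$, the agent and the sign of $s$. With probability $1-O(1/M)$, all
the corresponding quantities satisfy $|Y|\le(C+2)n^{-1/4}\sqrt{\log M}$.

Finally, the maxima $x_j(\Objects)$ are independent of the rankings, so the
conditioning does not change their law. Thus
$|\log x_j(\Objects)|\le M^{-1/2}$ with probability $1-e^{-\sqrt M}$, and
$K=C+3$ works.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fair}]
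Under $\Ps$, the weight matrix has density $Z(I)/a_M$. By
Observation~\ref{obs:delete}, a single column therefore has density at most
$Na_{M-1}/a_M\le N$, and a pair of columns has joint density at least
$a_{M-2}/a_M$. The latter ratio tends to $1$ by Proposition~\ref{prop:mean}.

(A) For an object $o$, let $w>w'$ be its two largest weights, and put
\[V=w^N,\qquad\Gamma=\log(w/w'),\qquad
\Delta=2Ke^{N/4}(MV)^{-1/4}\sqrt{\log M}.\]
Assume the conclusion of Lemma~\ref{lem:speed} and fix a sequence generating
$\pi$. We disregard the last $\lceil K^4\log^2M\rceil$ picks, which contribute
$O(\log^2M)$ to both quantities. For the other picks, $\delta_n\le1$.

Suppose that agent $i$ picks $o$ when $n$ objects remain, and that
$o\notin\pi_i^*$. Then
\[(n/M)^{1/N}e^{-\delta_n}\le W(i,o)\le w'<w\le(n/M)^{1/N}e^{\delta_n}.\]
The last inequality gives $n\ge e^{-N}MV$, and hence $2\delta_n\le\Delta$. So
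$\Gamma\le\Delta$, and the welfare lost on $o$ is
$w-W(i,o)\le\log(w/W(i,o))\le\Delta$.

For a uniform column, $V$ is uniform on $[0,1]$, and $\Gamma$ is independent of
$V$ and exponential with rate $N-1$. Consequently,
\begin{align*}
\Prob(\Gamma\le\Delta)&\le(N-1)\,\E\Delta=O(M^{-1/4}\sqrt{\log M}),\\
\E[\Delta\,\mathbf 1_{\Gamma\le\Delta}]&\le(N-1)\,\E\Delta^2
=O(M^{-1/2}\log M).
\end{align*}
Under $\Ps$ these bounds are multiplied by at most $N$. We sum over the objects
and apply Markov's inequality.

(B) The utility $u_i(\pi_j^*)$ is a sum of one bounded function over the $M$
columns. For a uniform column, this function has mean
$\frac1N\cdot\frac N{N+1}$ if $i=j$, and half of that if $i\neq j$. Under $\Ps$
the columns are exchangeable, and by the density bound above, any two of them
converge in total variation to two independent uniform columns. So the mean of
$u_i(\pi_j^*)/M$ tends to the stated limit, and its variance tends to $0$. By
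(A), $(u_i(\pi_j)-u_i(\pi_j^*))/M\to0$ in probability.

(C) For $i=N$, the moment generating function at $s$ equals
$e^{-\theta M/N}a_M(\theta)/a_M$ with $\theta=sM^{-3/4}$. By
Proposition~\ref{prop:mean}, it tends to $\exp(hs^2/(3N^2))$ for every real
$s$. The other agents follow by symmetry.

(D) The expected number of Pareto-optimal allocations lies between $1$ and
$M^{O(1)}$ by Corollary~\ref{cor:pareto}. They are all sequenceable, so it
suffices to divide by $a_M$.
\end{proof}

Bayes' rule, Observation~\ref{obs:ef} and part (B) now establish, for large
$M$, the correlation seen in the experiments of \cite{BL}.

\begin{corollary}
For fixed $N$ and a uniform allocation in the uniform model,
\[\Prob(\text{sequenceable}\mid\text{envy-free})
\ge(1-o(1))\,N^N\;\Prob(\text{sequenceable}).\]
\end{corollary}

\section{Conclusion}

For a fixed number $N\ge3$ of agents with strict rankings, the $N^M$ picking
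sequences have at least $2^{M^{1/3}}$ distinct outcomes, and the exponent $1/3$
cannot be improved. With independent uniform weights they have
$\exp(\Theta(\sqrt M))$ outcomes, few of which are Pareto-optimal. Yet, pooled
over instances, almost all these outcomes are envy-free and nearly maximize
welfare, although no balance is imposed on the sequences.

Three questions remain. We do not know whether the factor $2^{O(\log^*M)}$ in
Proposition~\ref{prop:min} can be removed for five or more agents. We have not
shown that most sequenceable allocations of one typical instance are envy-free:
Proposition~\ref{prop:fair} gives more weight to instances with many such
allocations. Finally, it would be interesting to find the probability of
envy-freeness conditioned on Pareto-optimality, and so to learn whether the top
step of the scale of efficiency is as fair as the middle one.

\appendix
\section*{Appendix}

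We prove Lemma~\ref{lem:spectral}. We use the standard facts that the zeros of
the Hermite polynomials are real, simple and interlacing, that
$H_N'=NH_{N-1}$, and that $H_N''(y)=yH_N'(y)-NH_N(y)$.

\begin{proof}
The first $N-1$ coordinates of the equation $(J+xP)v=yv$ force $v$ to be
proportional to $(H_k(y))_{k<N}$. The last coordinate then reads
\[H_N(y)=xH_{N-1}(y)=\frac xNH_N'(y).\]
For $x=0$, the eigenvalues are thus the zeros of $H_N$. By interlacing,
$H_k(h)>0$ for $k<N$, so $r$ can be chosen positive. Since
$H_N''(h)=hH_N'(h)$, we have
\[\frac{H_N(h+\delta)}{H_N'(h+\delta)}=\delta-\frac h2\delta^2+O(|\delta|^3).\]
Equating this to $x/N$ and solving for $\delta$ gives the expansion of
$\lambda(x)$.

Write $\omega(T)=\langle r,Tr\rangle$ and $[S,T]=ST-TS$. As $r$ is an
eigenvector of the self-adjoint operator $J$, we have $\omega([J,T])=0$ for
every $T$. The definitions give
\[DU=\Lambda,\qquad[U,D]=\Id-NP,\qquad[J,\Lambda]=U-D,\qquad
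\Lambda P=(N-1)P.\]
Taking $T=U$ yields $\omega(P)=1/N$ and $\omega(UD)=\omega(\Lambda)$. Also
$\omega(U^2)=\omega(D^2)$ by adjointness, and $\omega(J^2)=h^2$. Hence
\[\omega(U^2)=\frac{h^2}2-\omega(\Lambda),\qquad
\omega\bigl((U-D)^2\bigr)=h^2-4\omega(\Lambda).\]
Next take $T=\Lambda(U-D)$, for which $[J,T]=(U-D)^2-2\Lambda(\Id-NP)$. This
gives
\[0=h^2-6\,\omega(\Lambda)+2(N-1).\]
Finally,
\[\omega(B)=\frac32\,\omega(U^2)+\frac12\,\omega(\Lambda)
=\frac{3h^2}4-\omega(\Lambda)=\frac{7h^2}{12}-\frac{N-1}3
=\beta+\frac{h^2}2.\qedhere\]
\end{proof}

\end{document}
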